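# VARIABLE PROJECTION, LARGE DATA SETS, AND THE ZERO RESIDUAL PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variable projection turns a separable regression problem into a least squares problem in the nonlinear parameters alone. Osborne showed that, for the Gauss-Newton algorithm on this reduced problem, the convergence multiplier at a consistent estimate tends to zero almost surely as the data set grows. A short proof is given here. The true and approximate Hessians depend on the data only through a fixed number of weighted averages, and the noise disappears from these averages in the limit. Both matrices therefore approach their values for exact data, which coincide because the residual is zero. The assumptions are uniform smoothness to second order, a uniform rank condition, and independent mean zero errors with bounded fourth moments. Neither normality nor a limiting density of sample points is needed. The same argument covers Kaufman's modification.

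**Key words.** separable least squares, variable projection, Gauss-Newton algorithm, Kaufman's modification, rate of convergence, law of large numbers

**AMS subject classifications.** 62J02, 65K10

## 1. Introduction

The Gauss-Newton algorithm minimizes a sum of squares using a Hessian from which the terms proportional to the residuals have been dropped. There are two familiar reasons why this may do little harm.

1. *Zero residuals.* If the model fits exactly, then the dropped terms vanish at the solution.
2. *Large data sets.* If the errors are additive and independent, then under regularity conditions the dropped terms average out [4], [7].

This paper shows that, for variable projection, the second effect follows from the first by continuity.

The data in a separable problem have the form

$$
\mathbf y=\boldsymbol\mu+\boldsymbol\varepsilon\in\mathbb R^n,\qquad 
\boldsymbol\mu=\Phi(\bar\beta)\bar\alpha,\qquad 
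\Phi(\beta)_{ij}=\phi_j(t_i^n,\beta).
$$

Here $\bar\alpha\in\mathbb R^m$ and $\bar\beta\in\mathbb R^p$ are the true parameters, $m$ and $p$ are fixed, and the $t_i^n\in[0,1]$ are given sample points. Dependence on $n$ is often left implicit. Wherever $\Phi(\beta)$ has full column rank, the best linear parameters are

$$
\alpha(\beta)=G^{-1}\mathbf g,\qquad\text{where}\qquad G=\frac1n\Phi^T\Phi,\quad \mathbf g=\frac1n\Phi^T\mathbf y. \tag{1.1}
$$

The variable projection method of Golub and Pereyra [3] substitutes these into the model and minimizes

$$
F(\beta)=\frac1{2n}\|\mathbf f\|^2,\qquad 
\mathbf f=\mathbf y-\Phi\alpha=P\mathbf y,\qquad 
P=I-\frac1n\Phi G^{-1}\Phi^T. \tag{1.2}
$$

As in [8], Gauss-Newton applied to (1.2) is called the RGN algorithm.

All derivatives are taken with respect to $\beta$, with the data held fixed. Write $\partial_k=\partial/\partial\beta_k$, and let $D$ stand for any one of the finitely many partial derivatives of order $0$, $1$ or $2$. The assumptions are as follows.

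**(A1)** *Smoothness.* On a ball centred at $\bar\beta$, the functions $D\phi_j(t,\beta)$ exist and are bounded and continuous in $\beta$, uniformly in $t$. Joint continuity in $(t,\beta)$ is sufficient.

**(A2)** *Rank.* Let $X=[\,\Phi\ \ (\partial_1\Phi)\bar\alpha\ \cdots\ (\partial_p\Phi)\bar\alpha\,]$, evaluated at $\bar\beta$. There is $\lambda>0$ such that $\frac1nX^TX\succeq\lambda I$ for all large $n$.

**(A3)** *Errors.* For each $n$, the errors $\varepsilon_1^n,\dots,\varepsilon_n^n$ are independent with mean zero, and their fourth moments are at most a fixed constant $\kappa$. Errors belonging to different values of $n$ may depend on each other in any way.

REMARK 1.1. These assumptions cover the setting of Osborne [8], where the model is smooth, the errors are $N(0,\sigma^2)$, and the sample points have a limiting density. In that setting $\frac1nX^TX$ tends to a Gram matrix. The rank assumption is used in [8, Lemmas 3.2 and 3.3] in the form that the leading $m\times m$ block of this limit and its Schur complement are positive definite. This is equivalent to (A2). When the density is positive, it is enough that $X$ have full column rank for a single $n$. Indeed, a null vector of the limit would give a continuous function vanishing on all of $[0,1]$, and hence a null vector of every $X$.

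The main theorem of [8] says that the matrix governing the convergence rate of the RGN algorithm tends to zero almost surely. The obstacle is that the noise in $\mathbf f=P\mathbf y$ survives differentiation. The proof in [8], which appears to be the only published one, estimates the entries of $P$ and its derivatives and computes the expectations of two matrices that are quadratic in the noise. It then requires each matrix to approach its expectation, a step written out for one of the two. Kaufman's modification [5] is handled by a further calculation.

The closest related work is deterministic. Ruhe and Wedin [9] compare the rates of the reduced and unreduced iterations. Relations between the two problems and their Hessians are developed further in [6], [10], [11], and local error bounds for both forms of variable projection are given in [2]. The block elimination formulae of [9], [10] could be combined with the large sample theory of the unreduced problem to give another route to the theorem. The proof below needs neither ingredient, and it never evaluates a derivative of $P$.

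Its tools are classical. Working with sample inner products of model functions and errors follows Jennrich [4], and the fourth moment proof of the strong law is Cantelli's. That the second order behaviour of a regression model involves only a fixed number of directions in sample space is familiar from Bates and Watts [1]. The contribution here is to use these ideas to reduce Osborne's theorem to the zero residual case.

Section 2 defines the convergence multiplier and proves the one probabilistic fact required. Section 3 proves the theorem, and Section 4 extends it to Kaufman's algorithm. The last section comments on the argument and its scope.

## 2. Convergence multipliers and averages of the errors

The approximate and true Hessians of $F$ are

$$
\mathcal I=\frac1n(\nabla\mathbf f)^T\nabla\mathbf f,\qquad 
\mathcal J=\nabla^2F=\mathcal I+\frac1n\sum_{i=1}^n f_i\nabla^2f_i. \tag{2.1}
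$$

A full RGN step maps $\beta$ to

$$
Q_n(\beta)=\beta-\mathcal I^{-1}\nabla F^T. \tag{2.2}
$$

Put

$$
W_n(\beta)=\mathcal I^{-1}(\mathcal I-\mathcal J). \tag{2.3}
$$

Suppose $\hat\beta$ is a stationary point of $F$ at which $\mathcal I$ is nonsingular. Since $\nabla F(\hat\beta+h)^T=\mathcal J(\hat\beta)h+o(\|h\|)$ and $\mathcal I$ is continuous, $Q_n'(\hat\beta)=W_n(\hat\beta)$. The spectral radius $\varpi$ of this matrix is the first order convergence multiplier.

The effect of the noise will be measured by

$$
e_n=\max_{D,\,j}\left|\frac1n\sum_{i=1}^n D\phi_j(t_i^n,\bar\beta)\,\varepsilon_i^n\right|.
$$

The number of averages in this maximum does not depend on $n$.

LEMMA 2.1. *Under* (A1) *and* (A3), *with probability one,*

$$
e_n\to0\qquad\text{and}\qquad \frac1n\sum_{i=1}^n|y_i|=O(1). \tag{2.4}
$$

*Proof.* For each $n$, let $\xi_1^n,\dots,\xi_n^n$ be independent with mean zero and fourth moments at most $c$, and let $s_n$ be their average. Expanding the fourth power gives

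$$
\mathcal E\{s_n^4\}\le \frac{nc+3n(n-1)c}{n^4}\le\frac{3c}{n^2}.
$$

Thus $\sum_n s_n^4$ has finite expectation, and so $s_n\to0$ almost surely. The choices $\xi_i^n=D\phi_j(t_i^n,\bar\beta)\varepsilon_i^n$ give the first assertion. The choice $\xi_i^n=|\varepsilon_i^n|-\mathcal E|\varepsilon_i^n|$ gives the second, because $\mathcal E|\varepsilon_i^n|\le\kappa^{1/4}$ and the $\mu_i$ are uniformly bounded. □

## 3. Rate estimation by comparison with exact data

Since $G\alpha=\mathbf g$, expanding the square in (1.2) gives $2F=\frac1n\|\mathbf y\|^2-\mathbf g^T\alpha$. The first term does not depend on $\beta$, and neither does the first term of $\mathbf f=\mathbf y-\Phi\alpha$. Hence

$$
\nabla\mathbf f=-\nabla(\Phi\alpha),\qquad 
\mathcal J=-\tfrac12\nabla^2(\mathbf g^T\alpha),\qquad 
\alpha=G^{-1}\mathbf g. \tag{3.1}
$$

So *the data enter $\mathcal I$ and $\mathcal J$ only through the averages $D\mathbf g=\frac1n(D\Phi)^T\mathbf y$.*

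A superscript $0$ will mean that a quantity is computed from the exact data $\boldsymbol\mu$ in place of $\mathbf y$ and then, after any differentiation, evaluated at $\bar\beta$. Consider these quantities first.

LEMMA 3.1. *Under* (A1) *and* (A2), *for all large $n$,*

$$
G^0\succeq\lambda I,\qquad \mathbf f^0=0,\qquad \mathcal J^0=\mathcal I^0\succeq\lambda I.
$$

*Proof.* The matrix $G^0$ is the leading block of $\frac1nX^TX$, which gives the first assertion. As $\mathbf g^0=G^0\bar\alpha$, we have $\alpha^0=\bar\alpha$ and $\mathbf f^0=0$. Then $\mathcal J^0=\mathcal I^0$ by (2.1). For $u\in\mathbb R^p$ the product rule gives

$$
(\nabla\mathbf f)^0u=-X\begin{bmatrix}(\nabla\alpha)^0u\\ u\end{bmatrix},
$$

so $u^T\mathcal I^0u\ge\lambda\|u\|^2$ by (A2). □

Now fix an outcome for which (2.4) holds, and any sequence $\beta_n\to\bar\beta$. Quantities without a superscript are computed from $\mathbf y$ and evaluated at $\beta_n$. Set

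$$
d_n=\max_{D,\,j}\ \sup_t\left|D\phi_j(t,\beta_n)-D\phi_j(t,\bar\beta)\right|,\qquad \delta_n=d_n+e_n.
$$

Then $\delta_n\to0$ by (A1) and (2.4). Call a scalar, vector or matrix $U$ *stable* if

$$
U^0=O(1),\qquad U-U^0=O(\delta_n),\qquad n\to\infty,
$$

uniformly over its entries. Sums and products of a fixed number of stable entries are stable, the latter because $uv-u^0v^0=(u-u^0)v+u^0(v-v^0)$. Averages of such expressions over $i=1,\dots,n$ are also stable, because the bounds are uniform in $i$.

LEMMA 3.2. *Under* (A1), (A2) *and* (2.4), *the matrix $G$ is invertible for large $n$, and $D\Phi$, $D(G^{-1})$, $D\mathbf g$, $D\alpha$, $\nabla\mathbf f$, $\mathcal I$ and $\mathcal J$ are stable.*

*Proof.* Each $D\Phi$ is stable by (A1) and the definition of $d_n$. By the product rule and averaging, so is each $DG$. Lemma 3.1 then gives $G\succeq\frac\lambda2I$ for large $n$, and the identity

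$$
G^{-1}-(G^0)^{-1}=G^{-1}(G^0-G)(G^0)^{-1}
$$

shows that $G^{-1}$ is stable. Its first and second derivatives are stable by repeated use of $\partial_k(G^{-1})=-G^{-1}(\partial_kG)G^{-1}$.

Next, $(D\mathbf g)^0$ is bounded by (A1), and

$$
D\mathbf g-(D\mathbf g)^0=\frac1n\left(D\Phi-(D\Phi)^0\right)^T\mathbf y+\frac1n\left((D\Phi)^0\right)^T\boldsymbol\varepsilon .
$$

Each entry on the right has modulus at most $d_n\cdot\frac1n\sum_i|y_i|+e_n$, which is $O(\delta_n)$ by (2.4). So each $D\mathbf g$ is stable.

The product rule in (3.1) now shows that $D\alpha$ is stable, and then that $\nabla\mathbf f$ and $\mathcal J$ are stable. Finally, each entry of $\mathcal I$ is an average of products of two entries of $\nabla\mathbf f$. □

THEOREM 3.3. *Assume* (A1)–(A3). *With probability one, for every sequence $\beta_n\to\bar\beta$, the matrix $W_n(\beta_n)$ is defined for all large $n$ and*

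$$
W_n(\beta_n)=O(\delta_n)\to0 .
$$

*In particular,*

$$
W_n(\bar\beta)\xrightarrow{a.s.}0, \tag{3.2}
$$

*and, if $\hat\beta_n$ are stationary points of $F$ with $\hat\beta_n\xrightarrow{a.s.}\bar\beta$, then*

$$
\varpi\left(Q_n'(\hat\beta_n)\right)\xrightarrow{a.s.}0. \tag{3.3}
$$

*Proof.* The event (2.4) has probability one and does not depend on the sequence $\beta_n$. On this event, Lemmas 3.1 and 3.2 show that $\mathcal I$ and $\mathcal J$ both lie within $O(\delta_n)$ of the same matrix $\mathcal I^0\succeq\lambda I$. Hence $\|\mathcal I^{-1}\|\le2/\lambda$ for large $n$, and $\mathcal I-\mathcal J=O(\delta_n)$. Substituting in (2.3) proves the first assertion. The other two are the cases $\beta_n=\bar\beta$ and $\beta_n=\hat\beta_n$. □

Statement (3.2) is Theorem 3.6 of [8], and (3.3) is the consequence drawn there in Remark 3.7.

REMARK 3.4. The scale $n^{-1/2}$ suggested in [8, Remark 3.7] also follows. Each average in $e_n$ has mean zero and variance $O(1/n)$, so $\sqrt n\,e_n$ is bounded in probability. At $\bar\beta$ we have $\delta_n=e_n$, and hence $\sqrt n\,W_n(\bar\beta)$ is bounded in probability.

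The same holds for $\sqrt n\,W_n(\hat\beta_n)$ if, in addition, the $D\phi_j$ are Lipschitz in $\beta$ uniformly in $t$. To see this, note that $\nabla F=-\frac12\nabla(\mathbf g^T\alpha)$ is stable and $(\nabla F)^0=0$, so $\nabla F(\bar\beta)=O(e_n)$. Put $h=\hat\beta_n-\bar\beta$. The mean value theorem gives a point $\tilde\beta_n$ between $\bar\beta$ and $\hat\beta_n$ with

$$
-\nabla F(\bar\beta)h=h^T\mathcal J(\tilde\beta_n)h .
$$

By Lemmas 3.1 and 3.2, applied along $\tilde\beta_n$, the right side is at least $\frac\lambda2\|h\|^2$ for large $n$. Thus $h=O(e_n)$, and the Lipschitz condition gives $\delta_n=O(e_n)$ along $\hat\beta_n$, almost surely.

## 4. Kaufman's algorithm

Kaufman [5] replaces $\nabla\mathbf f$ in the linear least squares problem for the correction by the matrix $K$ with columns $-P(\partial_k\Phi)\alpha$. Since $P\Phi=0$,

$$
K=P\nabla\mathbf f=\nabla\mathbf f-\Phi G^{-1}\left(\frac1n\Phi^T\nabla\mathbf f\right). \tag{4.1}
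$$

Since $P$ is symmetric and $P\mathbf f=\mathbf f$, we have $K^T\mathbf f=(\nabla\mathbf f)^T\mathbf f$. The only change to (2.2) and (2.3) is therefore that $\frac1nK^TK$ takes the place of $\mathcal I$.

THEOREM 4.1. *Under* (A1)–(A3), *the conclusions of Theorem 3.3 hold for Kaufman's algorithm.*

*Proof.* By (4.1) and Lemma 3.2, $K$ is stable, and hence so is $\frac1nK^TK$. Differentiating $\mathbf f=P\mathbf f$ and using $\mathbf f^0=0$ gives $(\nabla\mathbf f)^0=(P\nabla\mathbf f)^0=K^0$. Thus $\frac1nK^TK=\mathcal I^0+O(\delta_n)$, and the proof of Theorem 3.3 applies unchanged. □

## 5. Discussion

The residuals of a large sample problem are not small, and $F$ need not approach its value for exact data. The reason is the contribution $\frac1{2n}\|\boldsymbol\varepsilon\|^2$ to $\frac1{2n}\|\mathbf y\|^2$. This is independent of $\beta$, so the algorithms never see it. The products $\varepsilon_i\varepsilon_j$ that remain in the Hessians occur only within products of the averages $D\mathbf g$. Leaving them in this factored form, as in (3.1), removes the need for a limit theorem for quadratic forms. Comparing with exact data at the same sample points removes the need to identify the limits of the Hessians, or even for such limits to exist.

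As in [8], the conclusions are local, and consistency is a hypothesis of (3.3), though not of (3.2). They do not decide which algorithm performs better from a poor starting point or on a small data set.
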